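\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\atanh}{arctanh}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\bx}{\mathbf x}
\newcommand{\la}{\overline l}
\newcommand{\ka}{\overline k}
\newcommand{\km}{k_{\max}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Simulated Annealing Achieves the Capacity\\ of the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One can try to decode a low density parity check code by cooling the associated
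spin model with single-spin Metropolis moves. We ask how close this decoder can
come to the Shannon limit when the degree distributions are free to be chosen.
On the binary erasure channel we prove that it comes arbitrarily close. For every
rate $R$ and integer $D\ge3$ there is a random irregular ensemble with bounded
degrees on which linear-time annealing brings the fraction of wrong bits below any
prescribed positive value, at every erasure probability $p<(1-1/D)(1-R)$. We first
show that, on this channel, slow annealing stays in equilibrium, up to a small
relative entropy per bit, as long as the replica symmetric equation has a unique
nonnegative solution and this solution is linearly stable. We then verify this
condition at all temperatures for truncated heavy-tail/Poisson ensembles, by a
telescoping sum.
\end{abstract}

%*********************************************************************
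\section{Introduction}

An error correcting code defines a spin model, and decoding amounts to finding a
ground state of that model \cite{Sourlas}. For low density parity check (LDPC)
codes the task is usually given to belief propagation. Franz, Leone, Montanari and
Ricci-Tersenghi \cite{FLMR} compared it with a method that uses nothing but energy
differences: start from a random configuration, flip one spin at a time, and lower
the temperature slowly. They annealed two regular codes numerically, and argued that
this decoder is stopped by glassy states at the threshold $p_d$ of belief
propagation. Their picture is developed in \cite{CMMS} and \cite[Ch.~21]{MM}.

For regular codes $p_d$ is far from the Shannon limit. On the binary erasure channel
(BEC), belief propagation closes this gap once the degree distributions are suitably
irregular \cite{LMSS}. The spin model of \cite{FLMR} is defined for all such
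distributions, so one may ask the same of annealing. \emph{Is there a choice of
degrees for which a physical cooling process decodes at rates close to capacity?}

There are reasons for doubt. A code used near capacity has many configurations of
very low energy far from the transmitted word. Expansion of the Tanner graph tends
to turn low-energy configurations into traps \cite{Placke,SH}. In other sparse
inference problems, cavity calculations and simulations indicate that annealing
falls into such traps where belief propagation does not \cite{ART}.

The rigorous results known to us do not reach the question. Greedy bit flipping
corrects a small constant fraction of errors \cite{SS}. Annealing has been analyzed
beyond the uniqueness regime for spherical spin glasses \cite{HMRW} and, recently, for
two-body models on random regular graphs throughout the strict non-reconstruction
regime \cite{GSZ}. The latter work uses block updates and time $N^2(\log N)^{O(1)}$,
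and it obtains accuracy in total variation. It assumes that the Gibbs state is
described by the constant cavity field that maximizes the first moment. In the
decoding problem the interactions involve many spins, the cavity fields are
nontrivial random variables, and the system must order during the cooling. The model
is a ferromagnet, but its dynamics is not monotone.

Our answer is affirmative, and the picture is the following. Suppose that, at every
temperature along the way, the replica symmetric equation has a single nonnegative
solution and that this solution is linearly stable. Then a number of sweeps
independent of the block length keeps the system in equilibrium, whether or not
metastable states exist elsewhere. For the heavy-tail/Poisson (``Tornado'') ensembles
of \cite{LMSS} the supposition holds at \emph{all} temperatures, up to a noise level
arbitrarily close to capacity. These degree distributions were designed for hard
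constraints and two-valued messages. It turns out that they also make the
real-valued, finite-temperature cavity recursion a contraction.

Several ingredients are borrowed. Holley \cite{Holley} showed that the decrease of free
energy forces local equilibrium, and \cite{LMRRW} made this an algorithmic tool.
Comparing free and plus boundary conditions on a random graph follows \cite{DM}.
The combination of density evolution with the sparsity of small subgraphs goes back
to \cite{BM}. The main new steps are the telescoping bound of Section~\ref{sec:tele}
and the proof, in Section~\ref{sec:basin}, that the ferromagnetic fixed point survives
an adversarial corruption of a positive fraction of the messages.

Section~\ref{sec:model} defines the model and states the results.
Section~\ref{sec:tele} treats the replica symmetric equation,
Section~\ref{sec:basin} the cavity iteration on a single graph, and
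Section~\ref{sec:dyn} the Metropolis dynamics. Section~\ref{sec:concl} lists open
problems. Routine estimates are proved in the Appendices.

%*********************************************************************
\section{Codes, the annealing decoder and the cavity equations}
\label{sec:model}

\subsection{The codes}

Let $v(x)=\sum_{l\ge2}v_lx^l$ and $c(x)=\sum_{k\ge1}c_kx^k$ be the degree
distributions of the variables and of the checks, with all degrees at most $K$.
The mean degrees are $\la=v'(1)$ and $\ka=c'(1)$. The design rate is $R=1-\la/\ka$,
and the true rate is asymptotically at least $R$. The Tanner graph is uniform among
the simple bipartite graphs with $N$ variables and a given degree sequence, whose
degree fractions tend to $v_l$ and $c_k$ as $N\to\infty$.

Each bit is erased independently with probability $p\in(0,1)$. We call $G$ the graph
formed by all the checks and the erased variables. Neighborhoods $\partial i$,
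$\partial a$ and distances refer to $G$. The abbreviation w.h.p.\ means with
probability tending to one as $N\to\infty$, all other parameters being fixed.

\subsection{The decoder}

The received bits are frozen, and each erased bit carries a spin $\sigma_i=\pm1$.
Multiplying the spins by the transmitted codeword commutes with everything below,
so we assume that this codeword is $(+1,\dots,+1)$. The energy and the Gibbs measure
are
\begin{equation}
H(\sigma)=\sum_a(1-\sigma_a),\qquad \sigma_a=\prod_{i\in\partial a}\sigma_i,\qquad
\pi_\beta(\sigma)=\frac{e^{-\beta H(\sigma)}}{Z_\beta}.
\end{equation}
This is the model simulated in \cite[Sec.~4.4]{FLMR}. We write $\sigma^i$ for
$\sigma$ with spin $i$ reversed, and $\mu F$ for the mean of $F$ under a law $\mu$.

The annealing starts from independent uniform spins. At time $s\in[0,T]$ each spin
flips at the Metropolis rate
\begin{equation}
\Gamma_i(\sigma)=\min\{1,e^{-\beta(s)[H(\sigma^i)-H(\sigma)]}\}.
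\end{equation}
A unit of time is one sweep, so for fixed $T$ the run takes $O(N)$ operations. The
law of the configuration at time $s$, given $G$, is denoted by $\mu_s$.

\begin{definition}
\emph{Annealing decodes at noise $p$} if for every $\eta>0$ there are $B$ and $\tau$,
independent of $N$, such that the schedule $\beta(s)=s/\tau$, $0\le s\le B\tau$, ends
w.h.p.\ with at most $\eta N$ wrong bits.
\end{definition}

The ensemble is fixed before $\eta$ is chosen. This is the same notion of success
that defines the threshold $p_d$ of belief propagation \cite{RU}.

\subsection{The cavity equations}

Put $t=\tanh\beta$. Each edge of $G$ carries a message $e=(i\to a)$ from its variable
to its check. A \emph{trajectory} is a sequence $x^0,x^1,\dots$ of message vectors
with $|x^0_e|\le K\beta$ and
\begin{equation}\label{eq:BP}
x^{r+1}_{i\to a}=\sum_{b\in\partial i\setminus a}
\atanh\Big[t\prod_{j\in\partial b\setminus i}\tanh x^r_{j\to b}\Big].
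\end{equation}
Empty products equal one. The output of \eqref{eq:BP} lies in $[-K\beta,K\beta]$,
and its derivative in any one input is at most $t$ in absolute value. On nonnegative
inputs it is nonnegative and nondecreasing. We denote by $\underline x^r$ and
$\overline x^r$ the trajectories started from the constants $0$ and $K\beta$. By
induction, $|x^r_e|\le\overline x^r_e$ for every trajectory.

The messages $j\to b$ in \eqref{eq:BP} are the \emph{children} of $i\to a$. A message
has at most $K^2$ children, and is a child of at most $K^2$ messages. Taking children
repeatedly gives the computation tree $\T(e)$, with $r$-th generation $\T_r(e)$. We
write $X_r(\bx)$ for the value at the root when the inputs $\bx=(x_g)$ are placed on
generation $r$.

For large $N$ the computation tree is a Galton--Watson tree $\T$, with root $o$.
Each node has $d$ checks with probability $\lambda_d$, and each of these checks has
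$\nu$ children with probability $f_\nu$, where
\begin{equation}
\lambda(x)=\sum_{d\ge1}\lambda_dx^d=\frac{v'(x)}{v'(1)},\qquad
f(x)=\sum_{\nu\ge0}f_\nu x^\nu=\frac{c'(1-p+px)}{c'(1)}.
\end{equation}
We use two standard consequences of local convergence \cite{RU}. For each fixed $r$,
all but $o(N)$ vertices of $G$ have a tree as their ball of radius $r$. Also, for any
function $F$ of the first $r$ generations,
\begin{equation}\label{eq:local}
\frac1N\sum_eF(\T(e))\longrightarrow p\,\la\;\E F(\T)\quad\text{in probability}.
\end{equation}

Let $\cR_\beta P$ be the law of $X_1(\bx)$ on $\T$ when the inputs are independent
with law $P$. The replica symmetric equation is $P=\cR_\beta P$.

\begin{definition}
The inverse temperature $\beta$ is \emph{smooth} if the following two conditions hold.
\begin{itemize}
\item[(U)] The equation $P=\cR_\beta P$ has exactly one solution on $[0,\infty)$.
\item[(S)] With independent inputs drawn from this solution,
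\[
\chi_r=\E\sum_{g\in\T_r}\frac{\partial X_r}{\partial x_g}(\bx)\longrightarrow0
\qquad(r\to\infty).
\]
\end{itemize}
\end{definition}

Both conditions involve nonnegative fields only. They say nothing directly about
frustrated boundary conditions, which are the ones that produce glassy states.
The value $\beta=0$ is trivially smooth.

We shall twice need the following \emph{distortion bound}. If all inputs are
nonnegative and $x_g$ alone varies in $[0,K\beta]$, then $\partial X_r/\partial x_g$
varies by a factor of at most $e^{2K\beta}$. Indeed $e^{2X_r}$ is a ratio of
partition functions on the tree, so it equals $(a_1z+a_2)/(a_3z+a_4)$ with
$z=e^{2x_g}$ and positive coefficients. Hence
\[
\frac{\partial X_r}{\partial x_g}=\frac{(a_1a_4-a_2a_3)\,z}{(a_1z+a_2)(a_3z+a_4)} .
\]
This either vanishes identically or has a logarithmic derivative in $x_g$ that lies
in $[-2,2]$.

\subsection{Results}

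The truncated heavy-tail/Poisson ensemble is
\begin{equation}\label{eq:tornado}
v_l=\frac{D}{D-1}\,\frac1{l(l-1)}\quad(2\le l\le D),\qquad
c_k\propto\frac{\alpha^k}{k!}\quad(1\le k\le\km).
\end{equation}

\begin{theorem}\label{thm:cap}
Let $0<R<1$, $D\ge3$ and $\km\ge e\,\la/(1-R)$, and choose $\alpha$ so that the
ensemble \eqref{eq:tornado} has design rate $R$. Then annealing decodes at every
noise level
\[
p<\Big(1-\frac1D\Big)(1-R).
\]
It also decodes at every $p<(1-\km c_{\km}/\ka)\,p_d$.
\end{theorem}

No decoder works above $p=1-R$, so annealing achieves capacity as $D\to\infty$. For
example, $R=1/2$, $D=50$ and $\km=25$ give decoding for all $p<0.49$. This exceeds the
threshold $0.4882$ of \emph{optimal} decoding for the regular $(6,3)$ code of
\cite{FLMR}. The second assertion says that annealing reaches $p_d$ up to a relative
error that decays faster than exponentially in the cutoff $\km$.

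Theorem~\ref{thm:cap} follows from two statements about general ensembles.

\begin{theorem}\label{thm:adiab}
Fix $v$, $c$ and $p$.
\begin{itemize}
\item[(a)] Suppose that every $\beta\in[0,B]$ is smooth. For each $\kappa>0$ there is
$\tau_0$ with the following property. Let $\tau\ge\tau_0$, and let
$\beta:[0,T]\to[0,B]$ be any $C^1$ schedule, independent of $N$, with $\beta(0)=0$ and
$0\le\dot\beta\le1/\tau$. Then w.h.p.
\[
\cD(s):=\frac1N\sum_\sigma\mu_s(\sigma)\log\frac{\mu_s(\sigma)}{\pi_{\beta(s)}(\sigma)}
\le\kappa\qquad\text{for all }s\le T.
\]
\item[(b)] If every $\beta\ge0$ is smooth and $p<p_d$, annealing decodes at noise $p$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:tele}
Define
\begin{equation}\label{eq:theta}
\theta_v=\max_l\frac{l(l-1)v_l}{\la},\qquad
\theta_c=p\max_{1\le j\le\deg c}\frac{c^{(j+1)}(1-p)}{c^{(j)}(1-p)},\qquad
\theta=\theta_v\theta_c .
\end{equation}
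If $\theta<1$, then every $\beta\ge0$ is smooth and $p<p_d$.
\end{theorem}

%*********************************************************************
\section{The replica symmetric equation: a telescoping sum}
\label{sec:tele}

\subsection{Proof of Theorem \ref{thm:tele}}

Since $f_\nu=p^\nu c^{(\nu+1)}(1-p)/(\nu!\,\ka)$, the definitions \eqref{eq:theta} give
\begin{equation}\label{eq:coef}
d\lambda_d\le\theta_v,\qquad(\nu+1)f_{\nu+1}\le\theta_cf_\nu .
\end{equation}
Fix $\beta>0$ and a law $P$ on $[0,\infty)$. With $x_1,x_2,\dots$ independent of law
$P$, set
\[
y^{(\nu)}(x)=\atanh\Big[t\tanh x\prod_{j=1}^\nu\tanh x_j\Big],\qquad x\in[0,\infty].
\]
This is the output of a check with one marked input $x$ and $\nu$ further inputs.
The output $y$ of an ordinary check is distributed as $y^{(\nu)}(\infty)$ with
$\nu\sim f$. Let $Y_d$ be a sum of $d$ independent copies of $y$, independent of the
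$x_j$, with $Y_0=0$.

For a bounded nondecreasing function $\varphi$ on $[0,\infty]$, put
$\osc\varphi=\varphi(\infty)-\varphi(0)$ and
\begin{equation}
\cL_P\varphi(x)=\sum_{d=1}^{K-1}d\lambda_d\sum_{\nu\ge0}(\nu+1)f_{\nu+1}\;
\E\,\varphi\big(Y_{d-1}+y^{(\nu)}(x)\big).
\end{equation}
In words, we sum over the children of the root the value of $\varphi(X_1)$ obtained
when that child's input is replaced by $x$, and take the mean. The function
$\cL_P\varphi$ is again bounded and nondecreasing.

A marked input equal to $0$ silences its check. A marked input equal to $\infty$
turns its check into an ordinary one with $\nu$ inputs. So \eqref{eq:coef} yields
\begin{align}
\osc\cL_P\varphi
&=\sum_dd\lambda_d\sum_\nu(\nu+1)f_{\nu+1}\,
\E\big[\varphi(Y_{d-1}+y^{(\nu)}(\infty))-\varphi(Y_{d-1})\big]\nonumber\\
&\le\theta\sum_{d=1}^{K-1}\E\big[\varphi(Y_d)-\varphi(Y_{d-1})\big]
\;\le\;\theta\,\osc\varphi .\label{eq:tele}
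\end{align}
The sum has telescoped, and the bound depends neither on $P$ nor on the temperature.

\emph{Uniqueness.} Iterating $\cR_\beta$ from the point mass at $0$ gives a
stochastically increasing sequence of laws on $[0,K\beta]$, whose limit is a solution.
Now take any two laws $P_0,P_1$ and put $P_u=(1-u)P_0+uP_1$. For each shape of the
first generation, $\E\varphi(X_1)$ is multilinear in the laws of the inputs. Therefore
\[
\frac{d}{du}\int\varphi\;d(\cR_\beta P_u)=\int\cL_{P_u}\varphi\;d(P_1-P_0).
\]
By \eqref{eq:tele}, $\cR_\beta$ contracts by the factor $\theta$ the Kolmogorov
distance
\[
\sup\Big\{\Big|\int\varphi\,d(P_1-P_0)\Big|:\ \varphi\text{ nondecreasing},\
\osc\varphi\le1\Big\}.
\]
This proves (U).

\emph{Stability.} Let $P$ be the solution, and let $\bx^{g\to x}$ denote independent
inputs of law $P$ with the one at $g$ replaced by $x$. Any subtree that does not
contain $g$ outputs a value of law $P$. Induction on $r$ therefore gives
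\[
\E\sum_{g\in\T_r}\varphi\big(X_r(\bx^{g\to x})\big)=\cL_P^r\varphi(x).
\]
Take $\varphi(x)=\min(x,K\beta)$. The distortion bound and \eqref{eq:tele} give
\[
\chi_r\le\frac{e^{2K\beta}}{K\beta}\,
\E\sum_{g\in\T_r}\big[X_r(\bx^{g\to K\beta})-X_r(\bx^{g\to0})\big]
\le\frac{e^{2K\beta}}{K\beta}\osc\cL_P^r\varphi\le e^{2K\beta}\theta^r .
\]
This proves (S).

\emph{Belief propagation.} The probability that the message of an erased variable is
still undetermined after $r$ rounds obeys $z_{r+1}=\lambda(1-f(1-z_r))$, with $z_0=1$.
By \eqref{eq:coef}, $\lambda'(y)\le\theta_v/(1-y)$ and $f'\le\theta_cf$ on $[0,1)$.
So the recursion has slope at most $\theta$, and it fixes $0$. Hence $z_r\to0$.
Since $\theta$ is continuous in $p$, the same holds for slightly larger $p$, and so
$p<p_d$.\qed

\subsection{Approaching capacity}

\begin{proof}[Proof of Theorem \ref{thm:cap} from Theorems \ref{thm:adiab} and \ref{thm:tele}]
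For the ensemble \eqref{eq:tornado} we have $\theta_v=D/((D-1)\la)$. For $j\ge1$,
\[
c^{(j)}(x)\propto\alpha^j\sum_{k=0}^{\km-j}\frac{(\alpha x)^k}{k!},
\]
with a constant independent of $j$. Hence $\theta_c\le p\alpha$. The mean check degree
\[
\ka(\alpha)=\alpha\,\frac{\sum_{k=0}^{\km-1}\alpha^k/k!}{\sum_{k=1}^{\km}\alpha^k/k!}
\]
is continuous and strictly increasing in $\alpha$, and tends to $1$ as $\alpha\to0$.
Put $\alpha_0=\la/(1-R)>1$. Since $\km\ge e\alpha_0$, we have $\alpha_0^{\km}\le\km!$,
and so $\ka(\alpha_0)\ge\alpha_0$. Thus the value of $\alpha$ that gives rate $R$
exists and is at most $\alpha_0$. It follows that
\[
\theta\le p\alpha\theta_v\le\frac{pD}{(D-1)(1-R)},
\]
which proves the first assertion.

Belief propagation cannot succeed when the slope of its recursion at $z=0$ exceeds
one. That slope is $p\,\theta_v\,c''(1)/c'(1)=p\alpha\theta_v(1-\km c_{\km}/\ka)$.
Hence $(1-\km c_{\km}/\ka)\,p_d\le1/(\alpha\theta_v)$, which proves the second.
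\end{proof}

The checks of degree one and two, which are excluded in \cite{FLMR}, are not needed
to reach capacity. Restrict \eqref{eq:tornado} to $3\le k\le\km$. The ratios in
\eqref{eq:theta} with $j\ge3$ are still at most $\alpha$. As $\km\to\infty$, those with
$j=1,2$ tend to $\alpha(e^u-1)/(e^u-1-u)$ and $\alpha e^u/(e^u-1)$, where
$u=\alpha(1-p)$. Fix $p_1\in(0,1)$, put $\alpha=\la/p_1$, and take first $D$ and then
$\km$ large. The design rate tends to $1-p_1$, and $\theta\le(1+o(1))\,p/p_1$
uniformly in $p\le p_1$.

%*********************************************************************
\section{The cavity iteration on a single graph}
\label{sec:basin}

The fields produced by a thermal configuration are not all nonnegative, and the
negative ones are correlated with the graph. We show that a small positive density of
negative fields is harmless wherever they are placed. Write $x_-=\max(-x,0)$.

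\begin{proposition}\label{prop:basin}
Let $\beta_*$ be smooth. There are $\delta>0$ and a neighborhood $J$ of $\beta_*$ in
$[0,\infty)$ such that, for every $\xi>0$ and some $r_\xi$, the following holds w.h.p.
For all $\beta\in J$ and all pairs of trajectories $x,\tilde x$ with
$\|(x^0)_-\|_1\le\delta N$ and $\tilde x^0\ge0$,
\[
\|x^r-\tilde x^r\|_1\le\xi N\qquad\text{for all }r\ge r_\xi .
\]
\end{proposition}

The idea is that a single chain of messages cannot sustain an error, because $t<1$.
Negative messages can therefore persist only along a branching structure, and a small
subgraph of a random graph has no room for one.

\subsection{Two tools}

Put $A=K(\beta_*+1)$ and $\bar t=\tanh(\beta_*+1)$. The first tool, proved in
Appendix~\ref{app:tree}, is a contraction estimate that tolerates slightly negative
fields.

\begin{lemma}\label{lem:tree}
Let $\beta_*$ be smooth. There are $r_0\ge1$, $\epsilon\in(0,1)$, $s_0>0$ and, for
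each $n\ge0$, a function $Z_n(e)\ge0$ of the first $nr_0$ generations of $\T(e)$, with
the following properties. Put $J=\{\beta\ge0:|\beta-\beta_*|<\epsilon\}$.
\begin{itemize}
\item[(i)] Let $x,\tilde x$ be trajectories at the same $\beta\in J$, and let
$r\ge nr_0$. Suppose that $x_g^{r-j},\tilde x_g^{r-j}\ge-\epsilon$ for all
$g\in\T_j(e)$ and $1\le j\le nr_0$. Then $|x^r_e-\tilde x^r_e|\le2AZ_n(e)$.
\item[(ii)] On the Galton--Watson tree, $\E Z_n\le4^{-n}$ and
$\mathbb P(Z_n>z)\le\exp(s_0-s_02^nz)$ for all $z>0$.
\end{itemize}
\end{lemma}

The second tool, proved in Appendix~\ref{app:graph}, concerns small subgraphs. For a
vertex set $F$, let $\mathrm{prune}_\ell(F)$ be the set of those vertices that, in
the induced graph $G[F]$, have degree at least $2$ and lie within distance $4\ell$ of
a vertex of degree at least $3$.

\begin{lemma}\label{lem:prune}
There is $C_0=C_0(K)$ such that, for each $\ell\ge1$, w.h.p.\ every vertex set $F$
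with $|F|\le C_0^{-128\ell}N$ satisfies
\[
|\mathrm{prune}_\ell(F)|\le\Big(1-\frac1{128\ell}\Big)|F| .
\]
\end{lemma}

\subsection{Proof of Proposition \ref{prop:basin}}

Take $r_0,\epsilon,s_0,J$ from Lemma~\ref{lem:tree}. Define
\[
S_r=\{e:x_e^r<-\epsilon\},\qquad S_I=\bigcup_{r\in I}S_r\quad\text{for an interval }I.
\]
Choose an integer $L\ge1$ and then $z>0$ so that
\begin{equation}\label{eq:Lz}
2A\bar t^{\,L}+2ALK^2z\le\epsilon .
\end{equation}
At scale $n\ge1$ we use the parameters
\[
\ell=L+nr_0,\qquad W=\ell^4,\qquad u_n=e^{-\ell^2},\qquad
u_n'=2K^{2W+3}\exp(s_0-s_02^nz).
\]
Call $e$ \emph{exceptional} if some $g$ in generations $0,\dots,W$ of $\T(e)$ has
$Z_n(g)>z$. This property depends only on $G$. By \eqref{eq:local} and
Lemma~\ref{lem:tree}(ii), w.h.p.\ at most $u'_nN$ messages are exceptional.

Since $\ell$ is linear in $n$, we can fix $n_0$ such that for all $n\ge n_0$
\begin{equation}\label{eq:scales}
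K^{2\ell+1}u_n\le C_0^{-128\ell},\qquad
K^{4\ell+3}\Big(1-\frac1{128\ell}\Big)^{\lfloor\ell^3/4\rfloor}\le\frac12,\qquad
u_n'\le\frac{u_{n+1}}4 .
\end{equation}
For a given $\xi$ only finitely many scales will be used. Once the w.h.p.\ events for
these scales hold, the argument is deterministic, and hence uniform in $\beta$, $x$
and $\tilde x$.

\medskip\noindent\emph{Step 1: wrong messages branch.}
When considering $e$ at time $r$, call a node $g\in\T_j(e)$ \emph{wrong} if
$g\in S_{r-j}$. Suppose that $e\in S_r$ with $r\ge\ell$, and that $Z_n\le z$ on
generations $1,\dots,L$ of $\T(e)$. We claim that generations $1,\dots,\ell$ contain
two wrong nodes, neither of which descends from the other.

If not, all wrong nodes of these generations lie on one descending path from the
root. Extend this path until it reaches generation $\ell$ or a childless node. Let
$\Delta_j$ be the absolute difference of $x^{r-j}$ and $\tilde x^{r-j}$ at its $j$-th
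node. A node of generation at most $L$ that is off the path has no wrong descendant
within $nr_0$ generations. By Lemma~\ref{lem:tree}(i), the two trajectories differ
there by at most $2Az$. Hence
\[
\Delta_j\le\bar t\,\Delta_{j+1}+2AK^2z\qquad(j<L).
\]
Moreover $\Delta_L\le2A$, and $\Delta_j=0$ if the path ends at a childless node of
generation $j<L$. By \eqref{eq:Lz}, $\Delta_0\le\epsilon$. As $\tilde x^r_e\ge0$, this
contradicts $e\in S_r$.

\medskip\noindent\emph{Step 2: branching is rare.}
We claim that, for $n\ge n_0$ and $r_2\ge r_1+W$,
\begin{equation}\label{eq:halve}
|S_{[r_1,r_2)}|\le u_nN\quad\Longrightarrow\quad
|S_{[r_1+W,r_2]}|\le\tfrac12|S_{[r_1,r_2)}|+u_n'N .
\end{equation}
Let $F_0$ be the set of vertices within distance $2\ell$ of the variable of some
message in $S_{[r_1,r_2)}$, and let $F_{j+1}=\mathrm{prune}_\ell(F_j)$. Then
$|F_0|\le K^{2\ell+1}|S_{[r_1,r_2)}|$. By \eqref{eq:scales}, Lemma~\ref{lem:prune}
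applies to every $F_j$.

Take a non-exceptional message $e=(i\to a)\in S_r$ with $r_1+W\le r\le r_2$. Draw
$\T(e)$ with its checks, as the tree of non-backtracking walks from $i$ whose first
step is not to $a$. Generation $j$ is then at depth $2j$. The projection of this tree
to $G$ sends distinct neighbors of a vertex to distinct neighbors.

Select the root. Whenever a selected node lies in a generation at most $W-\ell$, use
Step 1 to select two wrong nodes at most $\ell$ generations below it, neither
descending from the other. The vertex where the paths to these two nodes separate is
the \emph{fork} of the selected node. Selected nodes in generations beyond $W-\ell$
are \emph{terminal}. Let $\varrho$ be the fork of the root, and let $\cW$ be the part
of the union of all these paths that lies at or below $\varrho$. By construction:
\begin{itemize}
\item $\varrho$ is within distance $2\ell$ of the root, and the terminal nodes are at
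distance more than $2W-4\ell$ from $\varrho$;
\item in $\cW$, every non-terminal vertex has degree at least $2$, and every fork other
than $\varrho$ has degree $3$;
\item every vertex of $\cW$ is at most $2\ell$ steps above a selected node other than
the root, and all such nodes are messages of $S_{[r_1,r_2)}$.
\end{itemize}
Put $d_j=2W-4\ell-j(4\ell+1)$. We show by induction that the vertices of $\cW$ within
distance $d_j$ of $\varrho$ project into $F_j$. For $j=0$ this is the third item.
Now take a vertex within distance $d_{j+1}$ of $\varrho$. It has two neighbors in
$\cW$. Descending at most $2\ell$ steps we meet a selected node other than the root.
This node is not terminal, and at most $2\ell$ further steps lead to its fork. All the
vertices met, and their neighbors in $\cW$, are within distance $d_j$ of $\varrho$, so
they project into $F_j$. The projection of our vertex therefore survives the pruning.

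For $j=\lfloor\ell^3/4\rfloor$ we have $d_j\ge0$, so $i$ lies within distance $2\ell$ of
$F_j$. The number of messages with this property is at most $K^{2\ell+2}|F_j|$. By
Lemma~\ref{lem:prune} and \eqref{eq:scales}, this is at most
$\frac12|S_{[r_1,r_2)}|$. Adding the exceptional messages proves \eqref{eq:halve}.

\medskip\noindent\emph{Step 3: wrong messages disappear.}
Compare $x$ with the nonnegative trajectory started from $\max(x^0,0)$. Each iteration
multiplies the $\ell^1$ distance by at most $K^2$, so
$|S_r|\le K^{2r}\delta N/\epsilon$. With $W$ taken at scale $n_0$, we can therefore fix
$\delta>0$ so that $|S_{[0,W)}|\le u_{n_0}N/4$. Induction on $r_2$, using
\eqref{eq:halve} with $r_1=0$, gives
\[
|S_{[0,r_2]}|\le\big(\tfrac14+\tfrac12+\tfrac14\big)u_{n_0}N\qquad\text{for all }r_2 .
\]
Next suppose that $|S_{[r_1,\infty)}|\le u_nN$. Letting $r_2\to\infty$ in
\eqref{eq:halve} and iterating,
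\[
|S_{[r_1+mW,\infty)}|\le(2^{-m}u_n+2u'_n)N .
\]
For large $m$ this is at most $u_{n+1}N$. So for each $n\ge n_0$ there is a
deterministic time $r(n)$ with $|S_{[r(n),\infty)}|\le u_nN$.

Finally, let $r\ge r(n)+mr_0$. At most $K^{2mr_0+2}u_nN$ messages have a wrong node in
generations $1,\dots,mr_0$. Lemma~\ref{lem:tree}(i) applies to all the others. By
\eqref{eq:local}, w.h.p.\ $\sum_eZ_m(e)\le2K4^{-m}N$. Hence
\[
\|x^r-\tilde x^r\|_1\le2A\big(2K4^{-m}+K^{2mr_0+2}u_n\big)N .
\]
Choosing first $m$ and then $n$ large completes the proof.\qed

%*********************************************************************
\section{The annealing dynamics}
\label{sec:dyn}

Assume now that every $\beta\in[0,B]$ is smooth. By compactness,
Proposition~\ref{prop:basin} holds on all of $[0,B]$ with a single $\delta$ and a single
$r_\xi$. Constants $C$ may depend on $v,c,p,B$ and on their subscripts, but not on $N$.
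All estimates, including the $o(1)$ terms, are uniform in $\beta\in[0,B]$.

\subsection{Equilibrium}

A configuration $\sigma$ defines a trajectory $x^r(\sigma)$ through the initial condition
\[
x^0_{i\to a}(\sigma)=\beta\sum_{b\in\partial i\setminus a}\;
\prod_{j\in\partial b\setminus i}\sigma_j .
\]
We set $\Delta_r(\sigma)=\|x^r(\sigma)-\overline x^r\|_1/N$.

Let $\Lambda_q(a)$ be the set of variables within distance $2q+1$ of the check $a$.
When the neighborhood of $a$ is a tree, let $\langle\cdot\rangle_{a,q}[x]$ denote the
following Gibbs average on $\Lambda_q(a)$. We keep the checks within distance $2q$ of
$a$, and give each variable $j$ at distance $2q+1$ the weight $e^{x_{j\to b}\sigma_j}$,
where $b$ is its neighbor towards $a$. If the ball of radius $2(q+r)+3$ around $a$ is a
tree, summing out the outer layers gives
\begin{equation}\label{eq:cond}
\pi_\beta\big(F_a\,\big|\,\sigma\text{ outside }\Lambda_{q+r}(a)\big)
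=\langle F_a\rangle_{a,q}[x^r(\sigma)]
\end{equation}
for every function $F_a$ of the spins in $\Lambda_q(a)$. The derivative of the
right-hand side in any one field is a covariance, so it is at most $\|F_a\|_\infty$ in
absolute value.

\begin{lemma}\label{lem:eq}
For every $\xi>0$ and every sufficiently large fixed $r$, w.h.p.\
$\pi_\beta\Delta_r\le\xi$ for all $\beta\in[0,B]$.
\end{lemma}

\begin{proof}
Write $\sigma_U=\prod_{i\in U}\sigma_i$. We use the Griffiths--Ginibre comparison
inequality \cite{Ginibre}: for weights $\exp(\sum_VJ_V\sigma_V)$, if $|J'_V|\le J_V$ for
all $V$, then $\langle\sigma_U\rangle_{J'}\le\langle\sigma_U\rangle_J$. (The difference
is a positive multiple of
$\sum_{\sigma'}(1-\sigma'_U)\sum_\sigma\sigma_U\exp\sum_V(J_V+J'_V\sigma'_V)\sigma_V$,
and the inner sum is nonnegative by expanding the exponential.)

Let $a$ be a check whose ball of radius $2r+3$ is a tree. For $U\subseteq\partial a$ put
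$m_U[x]=\langle\sigma_U\rangle_{a,0}[x]$. Since $|x^r(\sigma)|\le\overline x^r$, we have
$m_U[x^r(\sigma)]\le m_U[\overline x^r]$ for every $\sigma$. By \eqref{eq:cond}, the
$\pi_\beta$-mean of $m_U[x^r(\sigma)]$ is $\pi_\beta\sigma_U$. This mean is at least
$m_U[\underline x^r]$, which is the same correlation after the checks beyond distance
$2r$ from $a$ are deleted. Therefore
\[
\pi_\beta\big|m_U[x^r(\sigma)]-m_U[\overline x^r]\big|
\le m_U[\overline x^r]-m_U[\underline x^r]
\le\sum_{i\in\partial a}\big(\overline x^r_{i\to a}-\underline x^r_{i\to a}\big).
\]
Reweighting by $1-t\sigma_a$ removes the check $a$, so the fields can be recovered from
these correlations:
\[
\tanh x_{i\to a}=\frac{m_{\{i\}}[x]-t\,m_{\partial a\setminus i}[x]}{1-t\,m_{\partial a}[x]} .
\]
As $t\le\tanh B$ and $|x_{i\to a}|\le KB$, the field is a Lipschitz function of the
correlations. Summing over $a$ gives
\[
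\pi_\beta\Delta_r\le\frac CN\|\overline x^r-\underline x^r\|_1+o(1),
\]
with $C$ independent of $r$. Now apply Proposition~\ref{prop:basin} to
$\underline x$ and $\overline x$.
\end{proof}

\subsection{Entropy production}

For a strictly positive law $\mu$, put $g=\mu/\pi_\beta$ and $g^i(\sigma)=g(\sigma^i)$.
Define
\[
\cI_i=\tfrac12\,\pi_\beta\Big[\Gamma_i\,(g^i-g)\log\frac{g^i}{g}\Big],\qquad
\cI(\mu)=\frac1N\sum_i\cI_i .
\]
Let $\cI(s)$ be the value for $\mu_s$ at $\beta(s)$. Detailed balance and
$\partial_\beta\log\pi_\beta=-(H-\pi_\beta H)$ give
\begin{equation}\label{eq:balance}
\dot\cD(s)=-\cI(s)+\dot\beta(s)\,\frac{\mu_sH-\pi_{\beta(s)}H}{N}.
\end{equation}

An \emph{observable of range $q$} is a function $F=N^{-1}\sum_aF_a$, where $F_a$
depends only on the spins in $\Lambda_q(a)$ and $|F_a|\le K^2B+2$.

\begin{lemma}\label{lem:loc}
Fix $q$ and $r$. For every observable $F$ of range $q$ and every strictly positive $\mu$,
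\[
|\mu F-\pi_\beta F|\le C_q(\mu\Delta_r+\pi_\beta\Delta_r)+C_{q,r}\sqrt{\cI(\mu)}+o(1),
\]
where the $o(1)$ term depends only on $G$ and tends to zero in probability.
\end{lemma}

\begin{proof}
One flip changes $\pi_\beta$ by a factor of at most $e^{2KB}$, and $\Gamma_i\ge e^{-2KB}$.
From $(u-u')\log(u/u')\ge4(\sqrt u-\sqrt{u'})^2$ and the Cauchy--Schwarz inequality,
\[
\pi_\beta|g^i-g|\le\Big(\pi_\beta(\sqrt{g^i}-\sqrt g)^2\Big)^{1/2}
\Big(\pi_\beta(\sqrt{g^i}+\sqrt g)^2\Big)^{1/2}\le C\sqrt{\cI_i}.
\]
Let $Q_a$ be the conditional expectation under $\pi_\beta$ given the spins outside
$\Lambda_{q+r}(a)$. Any two configurations that agree outside this set are joined by a
bounded number of flips inside it. Hence
\[
|\mu F_a-\mu Q_aF_a|=\big|\pi_\beta[(g-Q_ag)F_a]\big|
\le C_{q,r}\sum_{i\in\Lambda_{q+r}(a)}\sqrt{\cI_i}.
\]
Put $\widehat F=N^{-1}\sum_aQ_aF_a$. Summing over $a$ gives
$|\mu F-\mu\widehat F|\le C_{q,r}\sqrt{\cI(\mu)}$, while
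$\pi_\beta F=\pi_\beta\widehat F$. By \eqref{eq:cond}, $\widehat F(\sigma)$ differs by at
most $C_q\Delta_r(\sigma)+o(1)$ from $N^{-1}\sum_a\langle F_a\rangle_{a,q}[\overline x^r]$,
where the sum runs over the checks with a tree neighborhood. This last quantity does
not depend on $\sigma$, and the lemma follows.
\end{proof}

We also need a standard concentration bound, proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
If no single flip changes $F$ by more than $M/N$, then
$\mathrm{Var}_{\mu_s}(F)\le C_TM^2/N$ for all $s\le T$.
\end{lemma}

\subsection{Staying in equilibrium: proof of Theorem \ref{thm:adiab}(a)}

By Lemma~\ref{lem:eq}, fix $q$ such that w.h.p.\ $\pi_\beta\Delta_q\le\delta/16$ for all
$\beta\le B$. We monitor the total weight of negative messages,
\[
\Phi_\beta(\sigma)=\frac1N\big\|(x^q(\sigma))_-\big\|_1\le\Delta_q(\sigma),\qquad
\phi(s)=\mu_s\Phi_{\beta(s)} .
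\]
The function $\Phi_\beta$ is an observable of range $q+1$. One flip changes it by at most
$C_q/N$, and it is Lipschitz in $\beta$. So for $\tau\ge1$ the function $\phi$ is
Lipschitz, with a constant $C_1$ that does not depend on the schedule. Also $\phi(0)=0$,
because all messages vanish at $\beta=0$. Let $s_*$ be the first time at which
$\phi=\delta/2$, or $s_*=T$ if there is no such time.

For $s\le s_*$, Lemma~\ref{lem:var} and Chebyshev's inequality give
$\mu_s(\Phi_{\beta(s)}>\delta)=o(1)$. When $\Phi_\beta(\sigma)\le\delta$, we can apply
Proposition~\ref{prop:basin} to the trajectories started from $x^q(\sigma)$ and
$\overline x^q$. So $\mu_s\Delta_r$ is as small as we wish for large fixed $r$.
Combining this with Lemmas~\ref{lem:eq} and \ref{lem:loc}, we obtain the following.
For every $\xi>0$ there is $C_\xi$, independent of the schedule, such that w.h.p.
\begin{equation}\label{eq:key}
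|\mu_sF-\pi_{\beta(s)}F|\le\xi+C_\xi\sqrt{\cI(s)}\qquad
\text{for }s\le s_*,\quad F\in\{H/N,\ \Phi_{\beta(s)}\}.
\end{equation}

First use \eqref{eq:key} with $F=H/N$ in \eqref{eq:balance}. This gives
\[
\dot\cD\le-\cI+\xi\dot\beta+C_\xi\dot\beta\sqrt\cI
\le-\tfrac12\cI+\xi\dot\beta+\tfrac12C_\xi^2\dot\beta^2 .
\]
Since $\cD(0)=0$ and $\int\dot\beta^2\le B/\tau$, we get
\begin{equation}\label{eq:budget}
\cD(s)+\frac12\int_0^s\cI\;\le\;\xi B+\frac{C_\xi^2B}{2\tau}\qquad(s\le s_*).
\end{equation}

Next we show that leaving the basin requires a definite amount of entropy production.
Suppose that $\phi(s_*)=\delta/2$. Then $\phi\ge\delta/4$ during an interval of length
$\delta/(4C_1)$ ending at $s_*$. On this interval, use \eqref{eq:key} with
$F=\Phi_{\beta(s)}$ and the fixed accuracy $\xi_0=\delta/16$. Since
$\pi_\beta\Phi_\beta\le\delta/16$, it gives $C_{\xi_0}\sqrt\cI\ge\delta/8$. Hence
\[
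\int_0^{s_*}\cI\;\ge\;\kappa_0:=\frac{\delta^3}{256\,C_1C_{\xi_0}^2}.
\]
The constant $\kappa_0$ depends neither on $\xi$ nor on $\tau$. Choose first $\xi$ and
then $\tau_0\ge1$ so that the right-hand side of \eqref{eq:budget} is less than
$\min(\kappa,\kappa_0/2)$ for $\tau\ge\tau_0$. Then $\phi$ cannot reach $\delta/2$. So
$s_*=T$, and \eqref{eq:budget} is the assertion.\qed

\subsection{Decoding: proof of Theorem \ref{thm:adiab}(b)}

Let $\eta>0$. Since $p<p_d$, there is $r$ such that w.h.p.\ $r$ rounds of belief
propagation determine all but $\eta N/4$ of the erased bits. If bit $i$ is among those
determined, then $\sigma_i=+1$ in every configuration that satisfies the checks within
distance $2r$ of $i$. Hence, for every $\sigma$,
\begin{equation}\label{eq:err}
\#\{i:\sigma_i=-1\}\le\frac{\eta N}4+K^{2r+1}H(\sigma).
\end{equation}
Apply part (a) with $\kappa=1$ to the linear schedule ending at $\beta(T)=B$. Writing
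$\mathcal S$ for the Shannon entropy, we have
\[
N\cD(T)=B\,\mu_TH-\mathcal S(\mu_T)+\log Z_B .
\]
Here $\mathcal S(\mu_T)\le N\log2$, and $Z_B\ge1$ because the transmitted word has zero
energy. Thus w.h.p.\ $\mu_TH\le(1+\log2)N/B$. For large $B$, \eqref{eq:err} shows that
the mean number of wrong bits is at most $\eta N/2$. Lemma~\ref{lem:var} completes the
proof.\qed

\medskip
Two remarks complete the picture. First, the run may be continued to zero temperature,
as in the simulations of \cite{FLMR}. By \eqref{eq:balance}, the quantity
$\mu_sH+(N\log2-\mathcal S(\mu_s))/\beta(s)$ does not increase under any further cooling.
It bounds the mean energy from above, and at time $T$ it is at most $(1+\log2)N/B$.

Second, the remaining errors can be removed in the usual way. For each $\gamma>0$ there
are $\eta>0$ and bounded-degree codes with at most $\gamma N$ checks on which greedy
single-bit flipping corrects any $\eta N$ errors in linear time \cite{SS}. Intersect
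such a code with ours. Annealing on our checks, followed by greedy descent on the added
ones, then recovers the whole codeword w.h.p., at a cost of at most $\gamma$ in rate.

%*********************************************************************
\section{Conclusion}
\label{sec:concl}

On the erasure channel, slow cooling with single-spin moves can decode in linear time
at any rate below capacity, provided that the degrees of the code are chosen well. The
proof does not exclude metastable states. It shows that reaching one from equilibrium
would require more entropy production than a slow schedule supplies. For the
heavy-tail/Poisson ensembles it also shows that annealing reaches the threshold $p_d$,
as proposed in \cite{FLMR}, up to an error that vanishes with the truncation.

The following questions remain open.
\begin{itemize}
\item How many sweeps are needed as the gap to capacity closes? Our bound is
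independent of $N$, but it is far too large to be of practical use.
\item Is cooling necessary for these ensembles, or does a long run at one low
temperature, from a random start, also decode?
\item Smoothness is only a sufficient condition. For regular codes close to $p_d$ we
expect it to fail at some temperatures, and we do not determine their annealing
threshold.
\item Does annealing achieve capacity with irregular ensembles on the binary symmetric
channel? There the fields have both signs, and both the telescoping bound and the
correlation inequality would need a substitute.
\end{itemize}

\appendix
%*********************************************************************
\section{Calculations: the computation tree}
\label{app:tree}

Here we prove Lemma~\ref{lem:tree}.

\subsection{From linear stability to uniform contraction}

Work first at $\beta=\beta_*$. We claim that
\begin{equation}\label{eq:unif}
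\inf_{r\ge r'}\;\E\sum_{g\in\T_r}\ \sup_{\bx\in[0,K\beta]^{\T_r}}
\frac{\partial X_r}{\partial x_g}(\bx)=0\qquad\text{for every }r'.
\end{equation}
Let $\underline X_h(g)\le\overline X_h(g)$ be the values at a node $g$ obtained from the
constant inputs $0$ and $K\beta$ placed $h$ generations below it. The first sequence
increases with $h$ and the second decreases. The laws of both limits solve the replica
symmetric equation, so by (U) the two limits agree almost surely.

By (S), choose $q$ with $e^{2K\beta}\chi_q<1/2$. For $g\in\T_q(e)$, let $w_h(e,g)$ be the
supremum of $\partial X_q/\partial x_g$ over
\[
x_g\in[0,K\beta],\qquad x_{g'}\in[\underline X_h(g'),\overline X_h(g')]\quad(g'\ne g).
\]
Put $a_h=\E\sum_{g\in\T_q}w_h(o,g)$. As $h\to\infty$, the intervals for $g'\ne g$ shrink
to points, which are independent with the fixed-point law given the first $q$
generations. Bounded convergence and the distortion bound give
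$\lim_ha_h\le e^{2K\beta}\chi_q<1/2$.

Now let $r=nq$, and let $o=g_0,g_1,\dots,g_n=g$ be the ancestors of $g\in\T_r$ in
generations $0,q,\dots,nq$. By monotonicity and the chain rule, the supremum in
\eqref{eq:unif} is at most
\[
\prod_{j=1}^nw_{(n-j)q}(g_{j-1},g_j).
\]
The $j$-th factor depends only on the subtree of $g_{j-1}$ with the descendants of $g_j$
removed. By the branching property, the mean of the sum over $g$ of this product equals
$\prod_{j=0}^{n-1}a_{jq}$, which tends to zero. This proves \eqref{eq:unif}.

\subsection{The weights and their tail}

Choose $r_0$ such that $\bar t^{\,r_0}\le1/2$ and the expectation in \eqref{eq:unif} at
$r=r_0$ is less than $1/4$. For $g\in\T_{r_0}(e)$ define
\[
w(e,g)=\sup\Big\{\Big|\frac{\partial X_{r_0}}{\partial x_g}(\bx)\Big|:\ \beta\in J,\
\bx\in[-\epsilon,K(\beta_*+\epsilon)]^{\T_{r_0}(e)}\Big\}.
\]
There are finitely many trees with $r_0$ generations, and the derivatives are continuous
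in $(\beta,\bx)$. So for small $\epsilon$,
\[
w(e,g)\le\tfrac12,\qquad \E\sum_{g\in\T_{r_0}}w(o,g)\le\tfrac14 .
\]
Set
\[
Z_0=1,\qquad Z_n(e)=\sum_{g\in\T_{r_0}(e)}w(e,g)\,Z_{n-1}(g).
\]
Part (i) of the lemma follows from the mean value theorem and induction on $n$, since two
trajectories never differ by more than $2A$.

On the Galton--Watson tree, the weights $w(o,g)$ depend only on the first $r_0$
generations. Given these, the $Z_{n-1}(g)$ are independent copies of $Z_{n-1}$. Hence
$\E Z_n\le4^{-n}$. For the tail we use a familiar induction on exponential moments. Put
$s_0=K^{-2r_0}$. We claim that
\[
\E e^{sZ_n}\le e^{s2^{-n}}\qquad\text{for }0\le s\le s_02^n .
\]
This is clear for $n=0$. For $n\ge1$ we have $sw(o,g)\le s_02^{n-1}$, so the induction
hypothesis gives
\[
\E e^{sZ_n}\le\E\exp\Big(s2^{1-n}\sum_gw(o,g)\Big).
\]
The exponent is at most $2s_0\cdot K^{2r_0}/2=1$, and $e^y\le1+2y$ on $[0,1]$. The
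right-hand side is therefore at most $1+s2^{-n}$, which proves the claim. Markov's
inequality at $s=s_02^n$ gives (ii).\qed

%*********************************************************************
\section{Calculations: small subgraphs}
\label{app:graph}

Here we prove Lemma~\ref{lem:prune}. Put $\gamma=1/(128\ell)$ and
$C_0=2e(K+1)2^KK^2$.

We first show that w.h.p.\ every set of $n\le C_0^{-1/\gamma}N$ vertices of the Tanner
graph spans at most $(1+\gamma)n$ edges. It suffices to work in the configuration model,
which is simple with probability bounded away from zero. It has at least $2N$ edges and
at most $(K+1)N$ vertices. A given set of $n\le N/K$ vertices has at most $Kn$ sockets on
each side. So it spans at least $m$ edges with probability at most
$\binom{Kn}{m}(Kn/N)^m$. The expected number of offending sets of size $n$ is thus at most
\[
\Big(\frac{e(K+1)N}{n}\Big)^n2^{Kn}\Big(\frac{Kn}N\Big)^{(1+\gamma)n}
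\le\Big[\frac{C_0}2\Big(\frac nN\Big)^\gamma\Big]^n .
\]
In our range this is at most $2^{-n}$, and it tends to zero for each fixed $n$. The sum
over $n$ therefore tends to zero.

Now let $|F|=n$, let $G[F]$ have at most $(1+\gamma)n$ edges, and let $n_1$ be the number
of its vertices of degree at most one. If $n_1\ge\gamma n$, these vertices are pruned and
we are done. Otherwise
\[
\sum_{y:\,\deg y\ge3}(\deg y-2)\le2\gamma n+2n_1\le4\gamma n .
\]
Each surviving vertex is joined to a nearest vertex $y$ of degree at least $3$ by a path
of length at most $4\ell$ whose interior vertices have degree $2$. A given $y$ accounts
in this way for at most $1+4\ell\deg y\le16\ell(\deg y-2)$ vertices. So at most
$64\ell\gamma n=n/2$ vertices survive.\qed

%*********************************************************************
\section{Calculations: concentration of the dynamics}
\label{app:var}

Here we prove Lemma~\ref{lem:var}. Give each erased spin independent data: an initial
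value, a Poisson clock of rate one, and uniform variables for its Metropolis tests.
Replace the data of spin $i$ by an independent copy.

The two runs can differ at a spin $j\ne i$ before time $T$ only if there is a chain of
distinct variables $i=j_0,j_1,\dots,j_n=j$, consecutive ones sharing a check, such that
the clocks of $j_1,\dots,j_n$ ring in this order before $T$. A chain of length $n$ starting
from $i$ exists with probability at most $(K^2T)^n/n!$. If the longest one has length $n$,
at most $K^{2n+2}$ spins differ. The Efron--Stein inequality gives
\[
\mathrm{Var}_{\mu_s}(F)\le\frac{M^2}N\sum_{n\ge0}K^{4n+4}\frac{(K^2T)^n}{n!}
=\frac{M^2K^4e^{K^6T}}N .\qquad\qed
\]

%*********************************************************************
\end{document}
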